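\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\title{Persistence of Excitation for Switched Linear Systems:\\ A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mu, Chen, Cheng and Bai gave a persistence of excitation condition under which noise-free data determine both the parameters and the switching sequence of a switched linear system. Their proof recovers the subsystems one after another. We prove the same theorem by a single count, with no recursion and no auxiliary lemma: an exact fit that misses $m$ true parameter vectors contains at most $m$ false ones, whereas one of the missed subsystems needs more than $m$. We also derive their sample bound and show that it is optimal in the worst case. For regressors with a joint density, the same count shows that $(n+1)S-1$ samples suffice for $S$ subsystems of dimension $n\ge2$.
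\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Switched linear systems, Persistence of excitation, Uniqueness, Counting argument.}

\section{Introduction}

A switched linear (SL) system produces each output by one of finitely many linear subsystems, and the observer is not told which one. Such models are central to hybrid system identification \cite{Lauer2019,Paoletti2007}, and statisticians know them as clusterwise or mixed linear regressions. Before any algorithm is run, one would like to know that the data admit only one explanation. Conditions ensuring this are called persistence of excitation (PE) conditions.

\subsection{Problem Statement}

The data are generated without noise by
\begin{align}\label{sls}
y_k=x_k^T\theta^*_{\zeta_k^*},\qquad k=1,\dots,N,
\end{align}
with regressors $x_k\in\mathbb R^n$ and outputs $y_k\in\mathbb R$. The number $S$ of subsystems is known. The parameters $\theta_1^*,\dots,\theta_S^*\in\mathbb R^n$ and the switching sequence $\zeta_k^*\in\{1,\dots,S\}$ are unknown, and are sought through
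\begin{subequations}\label{min}
\begin{align}
&\min_{\theta_s,\,\xi_{s,k}}\ \sum_{k=1}^N\sum_{s=1}^S\xi_{s,k}(y_k-x_k^T\theta_s)^2,\\
&\text{subject to }\ \xi_{s,k}\in\{0,1\},\quad \sum_{s=1}^S\xi_{s,k}=1.
\end{align}
\end{subequations}
The true membership indices are $\xi^*_{s,k}=1$ if $\zeta_k^*=s$ and $\xi^*_{s,k}=0$ otherwise. The question is when \eqref{min} has no solutions other than the true one and its relabelings.

\subsection{Existing PE conditions}

The earlier answers closest to our subject are of four kinds.
\begin{enumerate}[1)]
\item \textit{Algebraic condition}. Vidal \cite{Vidal2008} multiplies the $S$ residuals into one polynomial and imposes a rank condition on the lifted data. In the present setting this takes $\binom{n+S}{n}-1$ samples; see \cite[Lemma 2]{Mu2021}.

\item \textit{Covering condition}. For clusterwise linear regression, Hennig \cite{Hennig2000} showed that full rank does not give identifiability. His sufficient conditions ask that the number of hyperplanes needed to cover the regressors exceed the number of clusters.

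\item \textit{Genericity condition}. Suppose that any $\nu$ regressors span $\mathbb R^n$. Bako \cite{Bako2011}, \cite[Lemma 4]{Bako2020} determines the parameter set by the pigeonhole principle when every subsystem has at least $S\nu$ samples. This takes at least $nS^2$ samples in all.

\item \textit{Graded condition}. Mu, Chen, Cheng and Bai \cite{Mu2021,Mu2022} found that the subsystems need not be equally rich. It suffices that one keeps a spanning part whenever its regressors are split into $S$ parts, another whenever they are split into $S-1$ parts, and so on. This roughly halves the number of samples. Zheng and Ye \cite{Zheng2024} later proposed an alternative condition for systems with a minimum time between switches.
\end{enumerate}

\subsection{Contributions}

Our main contribution is a simpler proof of the theorem in item 4), which is Theorem 1 of \cite{Mu2021}, with the same hypotheses and conclusion. The graded form of the condition suggests identifying the richest subsystem, setting it aside, and repeating, and this is how the original proof goes. We look instead at the set of all subsystems that a solution misses, and compare its size with its largest element.

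There are two secondary results. The sample bound of \cite[Theorem 2]{Mu2021} is proved there to be sufficient, and we add the matching lower bound for all $n$ and $S$. We also apply our count to random regressors, where far fewer samples are needed.

Section \ref{sec2} contains the theorem, its proof, and a comparison with earlier proofs. Section \ref{sec3} treats sample sizes and is not needed for the main proof. Section \ref{sec4} concludes.

\section{Persistence of Excitation}\label{sec2}

We use the notion of PE from \cite{Mu2021}.

\begin{defn}
The regressors $\{x_k\}$ and membership indices $\{\xi^*_{s,k}\}$ are PE for the system \eqref{sls} if every solution of \eqref{min} is obtained from $\{(\theta_s^*,\xi_{s,k}^*)\}$ by permuting the labels $s$. For short, we then call the data PE.
\end{defn}

Write $\mathcal C_s^*=\{k:\zeta_k^*=s\}$ for the set of samples of subsystem $s$. A vector $\theta\in\mathbb R^n$ is \emph{true} if it is one of $\theta_1^*,\dots,\theta_S^*$, and \emph{false} otherwise. It \emph{fits} sample $k$ if $y_k=x_k^T\theta$. A solution of \eqref{min} \emph{assigns} sample $k$ to the vector $\theta_s$ for which $\xi_{s,k}=1$.

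The next example, of a kind found in \cite{Hennig2000,Mu2021}, shows what has to be excluded.

\begin{exmp}
Let $n=S=2$ and use regressors $(1,t)^T$. Sample each of the lines $y=1$ and $y=-1$ at $t=\pm1$. The regressors of each subsystem span $\mathbb R^2$. Yet the four data points are the corners of a square, and so also lie on the diagonals $y=t$ and $y=-t$. Two true vectors have been traded for two false ones.
\end{exmp}

\subsection{The PE Condition and a Counting Proof}

\begin{assum}\label{ass}\leavevmode
\begin{enumerate}[1)]
\item The vectors $\theta_1^*,\dots,\theta_S^*$ are distinct.
\item $x_k^T(\theta_i^*-\theta_j^*)\ne0$ for all $k$ and all $i\ne j$.
\item The subsystems can be numbered so that the following holds for each $s=1,\dots,S$. Every partition of $\mathcal C_s^*$ into at most $s$ parts has a part $\mathcal B$ for which $\sum_{k\in\mathcal B}x_kx_k^T$ is nonsingular.
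\end{enumerate}
\end{assum}

\begin{rem}
This is Assumption 1 of \cite{Mu2021} with the subsystems listed in reverse. There, the $t$-th subsystem of an ordering $(p_1,\dots,p_S)$ is partitioned into $S-t+1$ possibly empty parts. We give that subsystem the number $s=S-t+1$. The indices $i_1,i_2,\dots$ in that formulation only name the parts, and its item 3c) is the case $s=1$.
\end{rem}

\begin{thm}[Mu, Chen, Cheng and Bai]\label{main}
Under Assumption \ref{ass}, the regressors $\{x_k\}$ and membership indices $\{\xi^*_{s,k}\}$ are PE for the system \eqref{sls}.
\end{thm}

\begin{proof}
Number the subsystems as in 3). Take any solution of \eqref{min}, and put
\[
\Theta=\{\theta_1,\dots,\theta_S\},\qquad M=\{s:\theta_s^*\notin\Theta\}.
\]
The true values have cost zero, so this solution assigns each sample to a vector that fits it. By 2), the only true vector that fits a sample is the one that generated it. By 1), exactly $S-|M|$ elements of $\Theta$ are true. Hence
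\begin{equation}\label{count}
\begin{gathered}
\text{$\Theta$ has at most $|M|$ false vectors, and all samples}\\
\text{of the subsystems in $M$ are assigned to them.}
\end{gathered}
\end{equation}

Suppose $M\neq\emptyset$ and let $s=\max M$, so that $s\ge|M|$. Group the samples of $\mathcal C_s^*$ by the vector to which they are assigned. By \eqref{count} there are at most $s$ groups. On the group $\mathcal B$ assigned to $\theta$ we have $x_k^T(\theta-\theta_s^*)=0$ with $\theta\ne\theta_s^*$, so $\sum_{k\in\mathcal B}x_kx_k^T$ is singular. This holds for every group, contradicting 3).

Thus $M=\emptyset$, and $(\theta_1,\dots,\theta_S)$ is a permutation of the $S$ distinct true vectors. Each sample is then assigned to the vector that generated it, as no other true vector fits it.
\end{proof}

Two comments are in order.
\begin{itemize}
\item Condition 3) can be stated without any ordering. Let $h_s$ be the least number of hyperplanes through the origin that cover $\{x_k:k\in\mathcal C_s^*\}$, with $h_s=\infty$ if there is no such cover. Condition 3) says that $h_s>s$ when these numbers are sorted increasingly. Equivalently, for each $m=1,\dots,S$, \emph{fewer than $m$ subsystems have $h_s\le m$}. The proof shows that trading $m$ true vectors for false ones would produce $m$ such subsystems.

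\item The count \eqref{count} and the last paragraph of the proof use only 1) and 2). Condition 3) may therefore be replaced by any hypothesis that makes \eqref{count} impossible for nonempty $M$. Proposition \ref{random} below is an instance.
\end{itemize}

\subsection{In Comparison with Existing Proofs}

The comparison is with the arXiv text \cite{Mu2021}. The proof there has $S$ rounds. Round $t$ partitions one subsystem according to the labels not used so far, finds a spanning part, identifies its label $i_t$ with a true parameter, and shows that no second part spans. The list $i_1,\dots,i_t$ is then passed to the next round. The proof takes the fitted vectors to be pairwise distinct from the start, and a separate lemma recovers the membership indices.

The proof above forms one partition of one subsystem. The inequality $\max M\ge|M|$ does the work of the $S$ rounds, so no matching of labels is built up and no uniqueness of the spanning part is needed. Repeated or unused vectors among $\theta_1,\dots,\theta_S$ require no separate treatment, and distinctness comes out as part of the conclusion.

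Two elementary facts are shared with earlier work. That a spanning group of samples determines its parameter vector is used in \cite{Bako2011,Bako2020,Mu2021}, and underlies the covering conditions of \cite{Hennig2000}. That condition 2) keeps a true vector from absorbing the samples of another subsystem is used in \cite{Mu2021}. Discarding the terms common to two representations is also a familiar device in uniqueness proofs. Bako's proof of \cite[Lemma 4]{Bako2020} has no recursion either, but it splits every subsystem into $S$ groups and so does not reach the graded condition. The count \eqref{count} lowers $S$ to $|M|$.

\section{Numbers of Samples}\label{sec3}

Write $N_s=|\mathcal C_s^*|$, and number the subsystems so that $N_1\le\dots\le N_S$.

\subsection{Regressors in general position}

Call the data \emph{admissible} if 1) and 2) of Assumption \ref{ass} hold and any $n$ regressors of the same subsystem are linearly independent. The sufficiency part of the next theorem is \cite[Theorem 2]{Mu2021}.

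\begin{thm}\label{size}
Fix $n$ and $N_1\le\dots\le N_S$. All admissible data with these sizes are PE if and only if
\begin{align}\label{sizes}
N_s\ge s(n-1)+1,\qquad s=1,\dots,S.
\end{align}
Hence the least total sample size that gives this guarantee is
\begin{align}\label{total}
\frac{(n-1)S^2+(n+1)S}{2}.
\end{align}
\end{thm}

\begin{proof}
Under \eqref{sizes}, any partition of $\mathcal C_s^*$ into at most $s$ parts has a part with at least $n$ samples. Its regressors span $\mathbb R^n$, so Theorem \ref{main} applies.

Conversely, let $N_m\le m(n-1)$ for some $m$. Take $x_k=(1,t_k,\dots,t_k^{n-1})^T$ with distinct real nodes $t_k$. Identify each $\theta$ with the polynomial having these coefficients, so that $x_k^T\theta=\theta(t_k)$, and let $\theta_s^*$ be the constant polynomial $s$. By Vandermonde's determinant, the data are admissible for every choice of distinct nodes.

If $n=1$, then $N_m=0$ and $\theta_m$ is arbitrary. If $n\ge2$, let $P$ be $m^2+1$ times the Chebyshev polynomial of degree $n-1$. Since $P(\cos\phi)=(m^2+1)\cos((n-1)\phi)$, it takes each of the values $1,\dots,m^2$ at $n-1$ distinct real points. The sets
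\[
Z_s=\big\{t\in\mathbb R: P(t)\in\{s,\,s+m,\,\dots,\,s+(m-1)m\}\big\},\qquad s=1,\dots,m,
\]
are therefore disjoint, and $|Z_s|=m(n-1)\ge N_s$. Choose the nodes of subsystem $s$ in $Z_s$ for $s\le m$, and choose the remaining nodes freely, keeping all nodes distinct. Every sample of the first $m$ subsystems is then fitted by one of the $m$ nonconstant polynomials
\[
P,\quad P-m,\quad\dots,\quad P-(m-1)m.
\]
Together with $\theta_{m+1}^*,\dots,\theta_S^*$, these give a solution of \eqref{min} containing false vectors. So the data are not PE.

Summing \eqref{sizes} over $s$ gives \eqref{total}.
\end{proof}

\subsection{Random regressors}

The data just constructed are special. For typical data, one does better by applying \eqref{count} to all the missed subsystems together. The genericity argument used here is standard. Zhang and Xia \cite{Zhang2019} have a related uniqueness theorem for subspace segmentation, and Zilber and Nadler \cite{Zilber2023} take $n$ samples in the smallest component as the information limit for mixed linear regression.

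\begin{prop}\label{random}
Let $n,S\ge2$. Fix distinct true parameters and the switching sequence, and let $(x_1,\dots,x_N)$ have a density on $\mathbb R^{nN}$. If $N_1\ge n$ and $N_2\ge n+1$, the data are almost surely PE. Otherwise they are almost surely not PE. Hence the least total sample size for almost sure PE is $(n+1)S-1$.
\end{prop}

\begin{proof}
A nonzero polynomial vanishes only on a null set. So, almost surely,
\begin{enumerate}[a)]
\item condition 2) of Assumption \ref{ass} holds;
\item any $n$ regressors are linearly independent;
\item any $n+1$ rows $(x_k^T,y_k)$, not all from one subsystem, are linearly independent.
\end{enumerate}
For c) we must check that the determinant, a polynomial in the regressors, is not identically zero. Pick two of the samples, from subsystems $i\ne j$, and give both the regressor $v=\theta_i^*-\theta_j^*$. Let the other $n-1$ regressors complete $v$ to a basis. The two chosen rows differ by $(0,\|v\|^2)$, so the determinant is nonzero.

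Assume a)--c). By b), a false vector $\theta$ fits at most $n-1$ samples of any one subsystem. The rows of the samples that it fits are orthogonal to $(\theta^T,-1)$, so by c) it fits at most $n$ samples in all.

Now let $N_1\ge n$ and $N_2\ge n+1$. For any solution of \eqref{min}, the count \eqref{count} gives
\[
(n+1)|M|-1\le\sum_{s\in M}N_s\le n|M|,
\]
so $|M|\le1$. If $|M|=1$, a single false vector fits at least $n$ samples of one subsystem, which is impossible. Thus $M=\emptyset$, and the last paragraph of the proof of Theorem \ref{main} gives PE.

If $N_1<n$, we may add to $\theta_1^*$ any vector orthogonal to the regressors of subsystem 1, which gives infinitely many solutions. The remaining case is $N_1=N_2=n$. Exchange one sample between $\mathcal C_1^*$ and $\mathcal C_2^*$. By b), each of the two new groups is fitted by some vector. Each contains samples of both subsystems because $n\ge2$, so the resulting solution is not a relabeling of the true one.
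\end{proof}

For $n=S=10$, the bound $nS^2$ is $1000$, the worst-case number \eqref{total} is $505$, and the almost sure number is $109$.

\section{Concluding remarks}\label{sec4}

The PE theorem of Mu, Chen, Cheng and Bai follows from one count: a solution has no more false vectors than missed subsystems. Their quadratic sample bound cannot be lowered if only the subsystem sizes and admissibility are known, while a number linear in $S$ suffices for regressors with a joint density. Regressors built from lagged inputs and outputs generally have no joint density. Theorem \ref{main} applies to them, but Proposition \ref{random} does not.

\begin{thebibliography}{99}

\bibitem{Bako2011}
L.~Bako.
Identification of switched linear systems via sparse optimization.
\emph{Automatica}, 47(4):668--677, 2011.

\bibitem{Bako2020}
L.~Bako.
Analysis of the least sum-of-minimums estimator for switched systems.
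arXiv:2009.04213, 2020.

\bibitem{Hennig2000}
C.~Hennig.
Identifiability of models for clusterwise linear regression.
\emph{Journal of Classification}, 17:273--296, 2000.

\bibitem{Lauer2019}
F.~Lauer and G.~Bloch.
\emph{Hybrid System Identification: Theory and Algorithms for Learning Switching Models}.
Springer, 2019.

\bibitem{Mu2021}
B.~Mu, T.~Chen, C.~Cheng, and E.-W.~Bai.
Identification of switched linear systems: Persistence of excitation and numerical algorithms.
arXiv:2112.02802, 2021.

\bibitem{Mu2022}
B.~Mu, T.~Chen, C.~Cheng, and E.-W.~Bai.
Persistence of excitation for identifying switched linear systems.
\emph{Automatica}, 137:110142, 2022.

\bibitem{Paoletti2007}
S.~Paoletti, A.~Lj.~Juloski, G.~Ferrari-Trecate, and R.~Vidal.
Identification of hybrid systems: A tutorial.
\emph{European Journal of Control}, 13(2--3):242--260, 2007.

\bibitem{Vidal2008}
R.~Vidal.
Recursive identification of switched ARX systems.
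\emph{Automatica}, 44(9):2274--2287, 2008.

\bibitem{Zhang2019}
Z.~Zhang and Y.~Xia.
Minimal sample subspace learning: Theory and algorithms.
arXiv:1907.06032, 2019.

\bibitem{Zheng2024}
W.~Zheng and H.~Ye.
A two-stage identification method for switched linear systems.
arXiv:2407.02743, 2024.

\bibitem{Zilber2023}
P.~Zilber and B.~Nadler.
Imbalanced mixed linear regression.
arXiv:2301.12559, 2023.

\end{thebibliography}

\end{document}
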